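\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\Mid}{\mathrm{mid}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rlin}{R^{\rm lin}_\lambda}
\newcommand{\Ropt}{R^{\star}_\lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Admissibility of Adversarial Training and\\ the Exact Price of Linearity in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

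\begin{abstract}
Precise analyses of adversarial training on Gaussian mixtures usually treat linear classifiers. For a single attack budget this loses nothing, because the Bayes adversarial classifier is linear. We determine what is lost when both the standard error and the adversarial error at budget $\eps$ matter. For balanced mixtures with any covariance and any attack norm, a linear classifier is Pareto optimal among all classifiers if and only if it results from adversarial training with budget $0$, $\eps/2$ or $\eps$. Every other linear classifier can be improved in both errors at once. In the isotropic $\ell_\infty$ model at a finite sampling ratio $\delta$, the same three budgets appear, multiplied by $1+1/\delta$. When a fraction $\lambda$ of the test points is attacked, we compute exactly the largest factor by which a general classifier can beat the best linear one. It equals $2$ at $\lambda=1/2$ and grows as $\lambda^{-9/16+o(1)}$ as $\lambda\to0$. For the signed and probit models, every linear classifier that is not parallel to the true regressor can be improved at all budgets in any bounded range simultaneously.
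\end{abstract}

\section{Introduction}
Adversarial training \cite{MMS18} fits a classifier to worst-case perturbations of its training points. For a linear classifier, a convex decreasing loss $\mathcal L$ and a training budget $\eps_{\rm tr}$, it solves
\begin{equation}\label{eq:erm}
\min_{w\in\R^n}\ \frac1m\sum_{i=1}^m\ \max_{\|\Delta_i\|\le\eps_{\rm tr}}\mathcal L\big(y_i\ip{x_i+\Delta_i}{w}\big)+r\|w\|_2^2 .
\end{equation}
Taheri, Pedarsani and Thrampoulidis \cite{TPT20} computed the limiting standard and adversarial errors of \eqref{eq:erm} for Gaussian mixtures and generalized linear models as $m,n\to\infty$ with $m/n=\delta$. They treat $\eps_{\rm tr}$ as a tuning parameter, separate from the test budget, and compare each error with its Bayes value. For isotropic mixtures and $\ell_2$ attacks, they show that as $\delta\to\infty$ every training budget below the signal strength becomes Bayes optimal at every such test budget. They also ask how $\eps_{\rm tr}$ should be tuned in general and what the statistical limits of the method are \cite[Remark 2]{TPT20}.

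With $\ell_\infty$ attacks or correlated features, the two Bayes values generally cannot be reached together, and varying $\eps_{\rm tr}$ traces a trade-off curve. With unlimited data this is the best curve available to linear classifiers, and both of its endpoints are optimal among all classifiers. One might therefore expect the whole curve to be optimal. We show that at most one of its interior points is, and we find the largest possible gain from leaving the linear class. The results are the following.

\noindent$\bullet$~For Gaussian mixtures and any compact set of test budgets, the admissible linear directions are exactly those trained at a \emph{midpoint of two test budgets} (Theorem~\ref{thm:adm}). The covariance, the attack norm and the class proportions are arbitrary.

\noindent$\bullet$~In the high-dimensional model used for the main experiments of \cite{TPT20}, linear learners reach exactly three points of the information-theoretic trade-off curve, at every $\delta$ (Theorem~\ref{thm:delta}).

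\noindent$\bullet$~For every weighting of the two errors, we give a formula for the worst-case ratio between the best linear classifier and the best classifier (Theorem~\ref{thm:price}). The ratio is approached under the assumptions of \cite{TPT20}.

\noindent$\bullet$~For the signed and probit models, no direction other than that of the true regressor is admissible (Theorem~\ref{thm:glm}).

\subsection{Prior Works}
The Bayes adversarial classifier of a Gaussian mixture at one budget was found in \cite{BCM19}. See \cite{DWR20} for estimation rates, \cite{DHHR20} for unbalanced classes, and \cite{MAR21} for its standard error. We borrow from \cite{BCM19} the use of a fixed translation as the attack in lower bounds.

The exact asymptotics in \cite{TPT20,JS22}, and their extensions to structured attacks and other penalties \cite{TVLK24,VTLK24}, concern linear classifiers. The Pareto fronts computed in \cite{JSH20} for regression and in \cite{MJR21} for Wasserstein attacks are also taken within the linear class. Javanmard and Soltanolkotabi \cite{JS22} ask for the optimal trade-off at a fixed sampling ratio, and whether adversarial training attains it throughout. For a Gaussian prior on the mean, Theorem~\ref{thm:delta} identifies three points of that trade-off and answers the second question negatively for every linear method.

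The closest work on nonlinear rules is \cite{PMP21}. It analyzes a generalized likelihood ratio test and shows by simulation that it outperforms the minimax linear rule under weaker attacks. It does not characterize the linear rules that can be improved or bound the possible improvement. Minimax rates for a nonparametric version of the trade-off appear in \cite{ZPY26}.

Our extremal examples use one robust and one non-robust feature, an idea from \cite{TSE19}. Combining an accurate and a robust classifier was studied in \cite{BAKS24}. The proof of Theorem~\ref{thm:adm} adapts two classical devices: the separation argument behind complete class theorems \cite{Wal50}, and sending an exponential tilt to infinity \cite{Ste56}.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\phi$ and $\phi_n$ for the standard Gaussian densities on $\R$ and $\R^n$, and $Q$ for the Gaussian tail function. Soft thresholding, $\ST_\tau(s)=\sign(s)(|s|-\tau)_+$, acts entrywise on vectors. A \emph{classifier} is a Borel map $h:\R^n\to\{\pm1\}$. It is \emph{affine} with normal $u$ if $h(x)=\sign(\ip ux+b)$ with $|u|=1$, and \emph{linear} if also $b=0$. We identify a linear classifier with its normal.

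\section{Problem Formulation}
\subsection{Data Model}
Let $\Sigma$ be positive definite and $\theta^\star\ne0$.

\paragraph{Gaussian Mixture Models (GMM).} Here $\Pro(y=1)=\pi\in(0,1)$ and $x\,|\,y\sim\Nn(y\theta^\star,\Sigma)$.

\paragraph{Generalized Linear Models (GLM).} Here $x\sim\Nn(0,\Sigma)$ and $y=\sign(\ip{\theta^\star}{x}+\sigma Z)$ with independent $Z\sim\Nn(0,1)$. This is the signed model if $\sigma=0$ and the probit model if $\sigma>0$.

Attacks are measured in an arbitrary norm $\|\cdot\|$. We work in the coordinates $\Sigma^{-1/2}x$, in which the covariance is the identity. The parameter becomes $\theta=\Sigma^{-1/2}\theta^\star$ for the GMM and $\theta=\Sigma^{1/2}\theta^\star$ for the GLM. The unit ball of the attack norm becomes a symmetric convex body $K$, with support function $\kappa(w)=\max_{v\in K}\ip wv$.

\subsection{Test Errors and Admissibility}
The adversarial test error at budget $a\ge0$ is
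\[
\Er_a(h)=\Pro\big(\exists\,\Delta\in aK:\ h(x+\Delta)\neq y\big),
\]
and $\Er_0$ is the standard error. The event is a projection of a Borel set, so its probability is well defined.

Fix a nonempty compact set $\Ac\subset[0,\infty)$ of test budgets, and let $\eps=\max\Ac$. The main case is $\Ac=\{0,\eps\}$. A classifier $h$ is \emph{admissible} if no classifier has error at most $\Er_a(h)$ at every $a\in\Ac$ and smaller error at some $a\in\Ac$. It is \emph{uniformly beaten} if some classifier has strictly smaller error at every $a\in\Ac$.

\subsection{Robust Learning}
For the GMM we assume that the adversary cannot merge the two classes.
\begin{ass}\label{ass:1}
$\theta\notin\eps K$, that is, $\eps<\|\theta^\star\|$.
\end{ass}
For $\tau\in[0,\eps]$ let $P_{\tau K}$ be the Euclidean projection onto $\tau K$, and put
\[
r_\tau=\theta-P_{\tau K}\theta,\qquad d(\tau)=|r_\tau|>0,\qquad u_\tau=r_\tau/d(\tau),\qquad z_a(w)=\ip\theta w-a\kappa(w).
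\]
An affine classifier has error
\begin{equation}\label{eq:linerr}
\Er_a=\pi\,Q\big(z_a(u)+b\big)+(1-\pi)\,Q\big(z_a(u)-b\big).
\end{equation}
The direction $u_\tau$ is the output of adversarial training with budget $\tau$ and unlimited data. Indeed, with the exponential loss and $r=0$, the population version of \eqref{eq:erm} is $\exp(|w|^2/2-z_\tau(w))$, and Lemma~\ref{lem:lin}(ii) shows that its minimizer is $r_\tau$. For isotropic features and $\ell_\infty$ attacks, $u_\tau$ is proportional to $\ST_\tau(\theta^\star)$. We write
\[
h_\tau(x)=\sign\Big(2\ip{r_\tau}{x}+\log\frac{\pi}{1-\pi}\Big).
\]
When $\pi=1/2$ this is the linear classifier $u_\tau$.

\section{Admissible Training Budgets for Gaussian Mixtures}
Let $\Mid(\Ac)=\{(a+a')/2:\ a,a'\in\Ac\}$, where $a=a'$ is allowed.

\begin{theorem}\label{thm:adm}
Consider the GMM under Assumption~\ref{ass:1}.
\begin{itemize}
\item[(a)] Let $a,a'\in\Ac$ and $\tau=(a+a')/2$. Then $h_\tau$ is admissible. It minimizes $(1-\lambda)\Er_a+\lambda\Er_{a'}$ over all classifiers for $\lambda=1/(1+e^{(a'-a)\kappa(r_\tau)})$.
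\item[(b)] Every affine classifier whose normal is not in $\{u_\tau:\tau\in\Mid(\Ac)\}$ is uniformly beaten.
\end{itemize}
In particular, if $\pi=1/2$ and $\Ac=\{0,\eps\}$, the admissible linear classifiers are exactly $u_0$, $u_{\eps/2}$ and $u_\eps$.
\end{theorem}

The case $a=a'$ of (a) is the known description of the Bayes adversarial classifier \cite{BCM19,DHHR20}. For isotropic features and $\ell_2$ attacks all the $u_\tau$ coincide, which agrees with \cite[Appendix D.3]{TPT20}.

\subsection{The Proportional Regime}
Theorem~\ref{thm:adm} compares classifiers that may depend on $\theta^\star$. We next compare learners in the model of \cite[Section 3.1]{TPT20}. Take $\pi=1/2$, $\Sigma=I_n$ and $\theta^\star\sim\Nn(0,I_n/n)$. A budget $a$ now allows $\|\Delta\|_\infty\le a/\sqrt n$. Fix $\eps>0$, and let $m,n\to\infty$ with $m/n=\delta$.

A \emph{learner} assigns a classifier $\hat h$ to each training set, in a jointly measurable way. A pair $(e_0,e_\eps)$ is \emph{attainable} if some learner has $\limsup\E\,\Er_a(\hat h)\le e_a$ for $a\in\{0,\eps\}$. It is \emph{Pareto optimal} if it is a minimal attainable pair in the coordinatewise order. Define
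\[
Y\sim\Nn\Big(0,\frac{\delta}{1+\delta}\Big),\qquad U_\tau=\frac{\ST_\tau(Y)}{(\E\,\ST_\tau(Y)^2)^{1/2}},\qquad e_a(\tau)=Q\big(\E[YU_\tau]-a\,\E|U_\tau|\big),
\]
and let $e(\tau)=(e_0(\tau),e_\eps(\tau))$.

\begin{theorem}\label{thm:delta}
Let $\delta>0$ and $\tau\in[0,\eps]$.
\begin{itemize}
\item[(a)] Adversarial training with $\mathcal L(t)=-t$, any $r>0$ and $\eps_{\rm tr}=(1+1/\delta)\tau$ attains $e(\tau)$.
\item[(b)] If $\tau\in\{0,\eps/2,\eps\}$, then $e(\tau)$ is Pareto optimal.
\item[(c)] For every other $\tau$, some attainable pair is strictly smaller than $e(\tau)$ in both coordinates.
\item[(d)] If a learner outputs linear classifiers and its two errors converge in probability to a Pareto optimal pair, then that pair is $e(0)$, $e(\eps/2)$ or $e(\eps)$.
\end{itemize}
\end{theorem}

Part (d) applies to the limits of \eqref{eq:erm} for every loss, training budget and penalty. The factor $1+1/\delta$ is consistent with the hinge-loss experiments of \cite{TPT20}, in which the most robust training budget exceeds the test budget and decreases with $\delta$.

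\subsection{Proof Sketch}
Full proofs are in Appendices~\ref{app:tools}--\ref{app:delta}.

\paragraph{Why Midpoints Are Admissible.} Write $r_\tau=\theta-\tau v$. Against $h_\tau$, the translation $-yav$ is a worst-case attack at every budget $a$. If $\tau$ is the midpoint of $a$ and $a'$, the attacked means are $\pm r_\tau\pm\frac{a'-a}{2}v$. With suitable weights, the two class densities then share the factor $\cosh(\frac{a'-a}{2}\ip vx)$. It cancels, so the likelihood ratio test is affine.

\paragraph{Bending the Boundary.} For the converse, we add a small positive combination of exponentials $e^{\ip tx}$, $t\perp u$, to the score. If no such combination helps at all budgets, separation gives a probability measure on $\Ac$ under which no exponential helps on average. As $|t|\to\infty$, only the two ends of its support matter. The limiting inequality is the optimality condition for adversarial training at their midpoint.

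\paragraph{Passing to High Dimensions.} Given the training set, a test point follows a GMM centered at the posterior mean. We bend the boundary in a limiting model with at most four features, so the gain does not vanish as $n\to\infty$.

\section{The Price of Linearity}
We now quantify the gain. Let $\pi=1/2$, and suppose that each test point is independently exposed to attack with probability $\lambda\in(0,1]$. The error is then
\[
R_\lambda(h)=(1-\lambda)\Er_0(h)+\lambda\Er_\eps(h).
\]
Let $\Ropt$ and $\Rlin$ be its infima over all classifiers and over linear classifiers. By Lemma~\ref{lem:lin}(iii), $\Rlin$ is the error of $u_\tau$ for the best training budget $\tau$. Define
\[
\mathcal P(\lambda)=\sup\ \Rlin/\Ropt ,
\]
where the supremum is over all dimensions, means, covariances, attack norms and budgets satisfying Assumption~\ref{ass:1}. For $D>0$ put
\[
\Psi_D(t)=(1-\lambda)Q(D+t)+\lambda Q(D-t),\qquad B_\lambda(D)=\inf_{t\in\R}\Psi_D(t).
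\]

\begin{theorem}\label{thm:price}
For every $\lambda\in(0,1]$,
\begin{equation}\label{eq:price}
\mathcal P(\lambda)=
\begin{cases}
1/\lambda, & \lambda\ge1/2,\\[4pt]
\max\Big\{2\sqrt{\dfrac{1-\lambda}{\lambda}},\ \dfrac{\lambda}{B_\lambda(Q^{-1}(\lambda))}\Big\}, & \lambda<1/2 .
\end{cases}
\end{equation}
The supremum is unchanged if it is restricted to isotropic features and $\ell_\infty$ attacks. As $\lambda\to0$,
\[
\mathcal P(\lambda)=\Theta\big(\lambda^{-9/16}\log^{1/32}(1/\lambda)\big).
\]
\end{theorem}

The first term of the maximum is the larger one at least for $\lambda\ge1/14$, so for example $\mathcal P(1/10)=6$. The second term takes over for very small $\lambda$.

The two terms come from different examples. Each has one robust feature and one nearly noiseless feature whose sign the adversary can flip. In the first, a flipped value has smaller magnitude than a clean one, so the classifier trusts the fragile feature only when it is large. In the second, the adversary controls the fragile feature completely, so the classifier consults it only when the robust feature is inconclusive. The theorem says that no other instance, in any dimension or norm, gives a larger gain than these two. The proof is in Appendix~\ref{app:price}.

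\section{Generalized Linear Models}
In the signed and probit models there is no analogue of the admissible midpoints.

\begin{theorem}\label{thm:glm}
Consider the GLM with $\sigma\ge0$, any covariance and any attack norm.
\begin{itemize}
\item[(a)] For every compact $\Ac$, every affine classifier whose normal is not parallel to $\theta$ is uniformly beaten.
\item[(b)] Let $u=\theta/|\theta|$. If $\kappa(u)u\notin K$, then no linear classifier minimizes $\Er_a$ over all classifiers, for any $a>0$.
\end{itemize}
\end{theorem}

For isotropic features and $\ell_\infty$ attacks, the condition in (b) reads $\|u\|_1\|u\|_\infty>1$. It holds unless all nonzero entries of $\theta^\star$ have the same magnitude. For $\ell_2$ attacks it reads $|\Sigma^{1/2}u|\,|\Sigma^{-1/2}u|>1$, and holds unless $\theta^\star$ is an eigenvector of $\Sigma$. The proof is in Appendix~\ref{app:glm}.

\section{Further Discussion on the Results}
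\begin{remark}[The Set of Test Budgets]
If $\Ac=[0,\eps]$, every $h_\tau$ is admissible. Hence a classifier that beats $h_\tau$ at budgets $0$ and $\eps$ must be worse at some budget in between. An evaluation that reports only the standard error and one adversarial error will miss this loss. In the signed and probit models, Theorem~\ref{thm:glm}(a) lowers the error on the whole interval.
\end{remark}

\begin{remark}[An Exactly Optimal Nonlinear Rule]
Let $\pi=1/2$, and suppose that one $v\in K$ satisfies both $\ip\theta v=\kappa(\theta)$ and $\ip{\theta-\eps v}{v}=\kappa(\theta-\eps v)$. For $\ell_\infty$ attacks and diagonal $\Sigma$, this holds when $\eps$ is at most the smallest nonzero $|\theta^\star_i|$. Then $\Ropt$ is attained by the sign of
\[
(1-\lambda)e^{-|\theta|^2/2}\sinh\ip\theta x+\lambda e^{-|\theta-\eps v|^2/2}\sinh\ip{\theta-\eps v}{x}.
\]
Indeed, this is the likelihood ratio test against the translation $-y\eps v$, and that translation is a worst-case attack on both terms at once.
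\end{remark}

\section{Conclusions and Future Directions}
For balanced Gaussian mixtures, the trade-off curve of linear adversarial training is optimal only at its two ends and at half the test budget. Formula \eqref{eq:price} gives the most that any classifier can gain over it. Three questions remain open. We do not know the full optimal trade-off at finite $\delta$. The improvements in Theorems~\ref{thm:adm}, \ref{thm:delta} and \ref{thm:glm} are strict, but we have not estimated their size on a given instance. Finally, Theorem~\ref{thm:glm} compares classifiers that may depend on $\theta^\star$ and uses the Gaussian tail of the link, so it covers neither learners at finite $\delta$ nor the logistic model.

\begin{thebibliography}{DHHR20}
\bibitem[BAKS24]{BAKS24} Y.~Bai, B.~G. Anderson, A.~Kim, and S.~Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. \emph{SIAM J. Math. Data Sci.}, 2024.
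\bibitem[BCM19]{BCM19} A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019. arXiv:1909.12272.
\bibitem[DHHR20]{DHHR20} E.~Dobriban, H.~Hassani, D.~Hong, and A.~Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
\bibitem[DWR20]{DWR20} C.~Dan, Y.~Wei, and P.~Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. \emph{ICML}, 2020. arXiv:2006.16384.
\bibitem[JS22]{JS22} A.~Javanmard and M.~Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. \emph{Ann. Statist.}, 2022. arXiv:2010.11213.
\bibitem[JSH20]{JSH20} A.~Javanmard, M.~Soltanolkotabi, and H.~Hassani. Precise tradeoffs in adversarial training for linear regression. \emph{COLT}, 2020. arXiv:2002.10477.
\bibitem[MAR21]{MAR21} A.~Mousavi Hosseini, A.~M. Abouei, and M.~H. Rohban. The interplay between distribution parameters and the accuracy-robustness tradeoff in classification. arXiv:2107.00247, 2021.
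\bibitem[MJR+21]{MJR21} M.~Mehrabi, A.~Javanmard, R.~A. Rossi, A.~Rao, and T.~Mai. Fundamental tradeoffs in distributionally adversarial training. \emph{ICML}, 2021. arXiv:2101.06309.
\bibitem[MMS+18]{MMS18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem[PMP21]{PMP21} B.~Puranik, U.~Madhow, and R.~Pedarsani. Generalized likelihood ratio test for adversarially robust hypothesis testing. arXiv:2112.02209, 2021.
\bibitem[Sid67]{Sid67} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem[Ste56]{Ste56} C.~Stein. The admissibility of Hotelling's $T^2$-test. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem[TPT20]{TPT20} H.~Taheri, R.~Pedarsani, and C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
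\bibitem[TSE+19]{TSE19} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem[TVLK24]{TVLK24} K.~Tanner, M.~Vilucchio, B.~Loureiro, and F.~Krzakala. A high dimensional statistical model for adversarial training: Geometry and trade-offs. arXiv:2402.05674, 2024.
\bibitem[VTLK24]{VTLK24} M.~Vilucchio, N.~Tsilivis, B.~Loureiro, and J.~Kempe. On the geometry of regularization in adversarial training: High-dimensional asymptotics and generalization bounds. arXiv:2410.16073, 2024.
\bibitem[Wal50]{Wal50} A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem[ZPY26]{ZPY26} Y.~Zhang, J.~Peng, and Y.~Yang. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Two Ways to Improve an Affine Classifier}\label{app:tools}
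For a unit vector $u$, let $F(u)=\{v\in K:\ip uv=\kappa(u)\}$. This set is nonempty, compact and convex.

\subsection{Rotating the Boundary}
\begin{lemma}\label{lem:lin}
Let Assumption~\ref{ass:1} hold.
\begin{itemize}
\item[(i)] For $\tau\in[0,\eps]$, a unit vector $u$ equals $u_\tau$ if and only if $\theta-\tau v=zu$ for some $v\in F(u)$ and $z>0$. In that case $\theta-\tau v=r_\tau$.
\item[(ii)] We have $z_\tau(w)\le\ip{r_\tau}{w}$ for all $w$, with equality at positive multiples of $u_\tau$. Thus $u_\tau$ is the unique maximizer of $z_\tau$ on the unit ball, and the maximum is $d(\tau)$.
\item[(iii)] Let $|w|\le1$ and $[a_0,a_1]\subset[0,\eps]$. There is $\tau\in[a_0,a_1]$ such that either $w=u_\tau$, or $z_a(u_\tau)>z_a(w)$ for all $a\in[a_0,a_1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\tau>0$ and $v\in K$, we have $\tau v=P_{\tau K}\theta$ if and only if $\ip{\theta-\tau v}{v'-v}\le0$ for all $v'\in K$. This is the stated condition. For $\tau=0$ the claim is immediate.

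(ii) With $v$ as in (i), $z_\tau(w)\le\ip{\theta-\tau v}{w}$. Equality holds at positive multiples of $u_\tau$ because $v\in F(u_\tau)$.

(iii) For every $\tau$,
\[
z_a(u_\tau)-z_a(w)=\big[d(\tau)-z_\tau(w)\big]+(a-\tau)\big(\kappa(w)-\kappa(u_\tau)\big).
\]
By (ii), the bracket is positive unless $w=u_\tau$. It remains to make the last term nonnegative on $[a_0,a_1]$. If $\kappa(w)\ge\kappa(u_{a_0})$, take $\tau=a_0$. If $\kappa(w)\le\kappa(u_{a_1})$, take $\tau=a_1$. Otherwise, continuity of $\tau\mapsto u_\tau$ gives a $\tau$ with $\kappa(u_\tau)=\kappa(w)$.
\end{proof}

\subsection{Bending the Boundary}
This subsection applies to both data models. Fix $h(x)=\sign(\ip ux+b)$. Write $x=\xi u+X$ with $X\in u^\perp$, and let $f_\pm(\xi,X)$ be the joint density of $x$ and $y=\pm1$. At budget $a$, the classifier $h$ errs when $y=1$ and $\xi\le\xi_+(a)$, or when $y=-1$ and $\xi\ge\xi_-(a)$, up to null sets. Here
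\[
\xi_\pm(a)=\pm a\kappa(u)-b .
\]
For $t\in u^\perp$ define
\begin{gather*}
\kappa_F(t)=\max_{v\in F(u)}\ip tv,\qquad M_\pm(a,t)=\int_{u^\perp}e^{\ip tX}f_\pm(\xi_\pm(a),X)\,dX,\\
\Gamma_a(t)=e^{-a\kappa_F(t)}M_+(a,t)-e^{a\kappa_F(t)}M_-(a,t).
\end{gather*}
For a continuous score $\Phi$, let
\[
\bar\Er_a(\Phi)=\Pro\Big(\min_{\Delta\in aK}y\,\Phi(x+\Delta)\le0\Big).
\]
This counts ties as errors, so $\bar\Er_a(\Phi)\ge\Er_a(\sign\Phi)$. Equality holds for nonconstant affine $\Phi$.

\begin{lemma}\label{lem:bend}
Suppose that $f_\pm(\xi,X)\le Ce^{-|X|^2/4}$, and that for each $a\in\Ac$ the function $f_\pm$ is continuous at $(\xi_\pm(a),X)$ for almost every $X$. Suppose also that there are $c_1,\dots,c_J>0$ and $t_1,\dots,t_J\in u^\perp$ with
\begin{equation}\label{eq:cone}
\sum_{j}c_j\Gamma_a(t_j)>0\qquad\text{for all }a\in\Ac .
\end{equation}
Then some continuous $\Phi$ satisfies $\bar\Er_a(\Phi)<\Er_a(h)$ for all $a\in\Ac$.
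\end{lemma}

\begin{proof}
Let $g(x)=\sum_jc_je^{\ip{t_j}{x}}$, which depends only on $X$. For $\eta>0$ let $\Phi_\eta(x)=\xi+b+\eta g(x)$. Put
\begin{align*}
g^+_\eta(a,X)&=\min_{v\in K}\Big[g(X-av)+\frac a\eta\big(\kappa(u)-\ip uv\big)\Big],\\
g^-_\eta(a,X)&=\max_{v\in K}\Big[g(X+av)-\frac a\eta\big(\kappa(u)-\ip uv\big)\Big].
\end{align*}
The error events of $\Phi_\eta$ are $\{y=1,\ \xi\le\xi_+-\eta g^+_\eta\}$ and $\{y=-1,\ \xi\ge\xi_--\eta g^-_\eta\}$. Therefore
\begin{equation}\label{eq:gain}
\frac{\Er_a(h)-\bar\Er_a(\Phi_\eta)}{\eta}
=\int_{u^\perp}\frac1\eta\Big[\int_{\xi_+-\eta g_\eta^+}^{\xi_+}f_+\,d\xi-\int_{\xi_--\eta g_\eta^-}^{\xi_-}f_-\,d\xi\Big]dX .
\end{equation}
Since $K$ and $\Ac$ are bounded, $0<g^\pm_\eta\le C'g(X)$ with $C'$ independent of $a$ and $\eta$. As $\eta\downarrow0$, compactness of $K$ gives the monotone limits
\[
g^+_\eta\uparrow g_0^+:=\min_{v\in F(u)}g(X-av),\qquad g^-_\eta\downarrow g_0^-:=\max_{v\in F(u)}g(X+av).
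\]
All these functions are continuous in $a$. By Dini's theorem, the convergence is uniform in $a\in\Ac$ for each $X$.

Take any sequences $\eta_i\to0$ and $a_i\to a$ in $\Ac$. By dominated convergence, \eqref{eq:gain} tends to
\[
\int_{u^\perp}\big[f_+(\xi_+(a),X)\,g_0^+-f_-(\xi_-(a),X)\,g_0^-\big]dX\ \ge\ \sum_jc_j\Gamma_a(t_j)>0 .
\]
The first inequality uses $g_0^+\ge\sum_jc_je^{\ip{t_j}{X}-a\kappa_F(t_j)}$ and $g_0^-\le\sum_jc_je^{\ip{t_j}{X}+a\kappa_F(t_j)}$. Since $\Ac$ is compact, \eqref{eq:gain} is positive on all of $\Ac$ once $\eta$ is small.
\end{proof}

\section{Admissibility for Gaussian Mixtures (Proof of Theorem~\ref{thm:adm})}\label{app:adm}
\subsection{Midpoints Are Admissible}
By Lemma~\ref{lem:lin}(i), write $r_\tau=\theta-\tau v$ with $v\in F(u_\tau)$. For $c\ge0$ put $W_c=e^{|\theta-cv|^2/2}$. The attack $\Delta=-ycv$ shows that every classifier $h$ satisfies
\begin{equation}\label{eq:shift}
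W_c\,\Er_c(h)\ge\int\Big[\pi e^{\ip{\theta-cv}{x}}\mathbf 1_{h(x)=-1}+(1-\pi)e^{-\ip{\theta-cv}{x}}\mathbf 1_{h(x)=1}\Big]\phi_n(x)\,dx .
\end{equation}
Since $v\in F(u_\tau)$, equality holds for $h_\tau$ at every $c$. The right-hand sides for $c=a$ and $c=a'$ add up to
\[
\int2\cosh\Big(\frac{a'-a}{2}\ip vx\Big)\Big[\pi e^{\ip{r_\tau}{x}}\mathbf 1_{h(x)=-1}+(1-\pi)e^{-\ip{r_\tau}{x}}\mathbf 1_{h(x)=1}\Big]\phi_n(x)\,dx .
\]
The classifier $h_\tau$ minimizes the integrand at every $x$. As $\cosh\ge1$, we obtain
\begin{multline}\label{eq:excess}
W_a\big[\Er_a(h)-\Er_a(h_\tau)\big]+W_{a'}\big[\Er_{a'}(h)-\Er_{a'}(h_\tau)\big]\\
\ge2\int_{h\ne h_\tau}\big|\pi e^{\ip{r_\tau}{x}}-(1-\pi)e^{-\ip{r_\tau}{x}}\big|\,\phi_n(x)\,dx .
\end{multline}
Since $W_a/W_{a'}=e^{(a'-a)\kappa(r_\tau)}$, this proves the minimization claim.

If $h$ is no worse than $h_\tau$ on $\Ac$, then \eqref{eq:excess} gives $h=h_\tau$ almost everywhere. By \eqref{eq:shift}, $\Er_c(h)\ge\Er_c(h_\tau)$ for every $c$. So $h_\tau$ is admissible.

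\subsection{All Other Directions Are Uniformly Beaten}
Let $h$ be affine with normal $u$. Suppose that no continuous $\Phi$ satisfies $\bar\Er_a(\Phi)<\Er_a(h)$ for all $a\in\Ac$. We show that $u=u_\tau$ for some $\tau\in\Mid(\Ac)$. This proves (b), with an improving classifier that has a continuous score.

First, \eqref{eq:linerr} and Lemma~\ref{lem:lin}(iii) give $u=u_{\tau'}$ for some $\tau'\in[0,\eps]$. Otherwise we could improve the normal and keep the intercept.

Next, a Gaussian integral gives, for $t\in u^\perp$,
\[
\Gamma_a(t)=e^{|t|^2/2}\Big[p_+(a)e^{\ell_a(t)}-p_-(a)e^{-\ell_a(t)}\Big],\qquad \ell_a(t)=\ip t\theta-a\kappa_F(t).
\]
Here $p_+(a)=\pi\phi(z_a(u)+b)$ and $p_-(a)=(1-\pi)\phi(z_a(u)-b)$ are continuous and positive.

The densities of the GMM satisfy the hypotheses of Lemma~\ref{lem:bend}, so \eqref{eq:cone} must fail for every choice of $c_j,t_j$. Thus the convex cone in $C(\Ac)$ generated by the functions $a\mapsto\Gamma_a(t)$ misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $\Ac$ such that
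\[
\int p_+(a)e^{\ell_a(t)}\,\nu(da)\le\int p_-(a)e^{-\ell_a(t)}\,\nu(da)\qquad\text{for all }t\in u^\perp .
\]
Replace $t$ by $st$, take logarithms, divide by $s$, and let $s\to\infty$. As $\ell_a(st)=s\ell_a(t)$, we get
\[
\max_{a\in\operatorname{supp}\nu}\ell_a(t)+\min_{a\in\operatorname{supp}\nu}\ell_a(t)\le0 .
\]
Let $\tau\in\Mid(\Ac)$ be the midpoint of the smallest and largest points of $\operatorname{supp}\nu$. Because $\ell_a(t)$ is affine in $a$, the left-hand side equals $2\ell_\tau(t)$. Hence $\ip t\theta\le\tau\kappa_F(t)$ for all $t\in u^\perp$.

It follows that the projection of $\theta$ onto $u^\perp$ lies in the projection of the compact convex set $\tau F(u)$. That is,
\[
\theta-\tau v=zu\qquad\text{for some }v\in F(u),\ z\in\R .
\]
Since $u=u_{\tau'}$, we also have $\theta-\tau'v'=z'u$ with $v'\in K$ and $z'>0$. If $z\le0$, a convex combination of the two identities gives $\theta\in\eps K$, contrary to Assumption~\ref{ass:1}. So $z>0$, and Lemma~\ref{lem:lin}(i) gives $u=u_\tau$. \qed

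\section{The Proportional Regime (Proof of Theorem~\ref{thm:delta})}\label{app:delta}
Let $\bar x=\frac1m\sum_iy_ix_i$ and $\mu=\frac{\delta}{1+\delta}\bar x$. The posterior law of $\theta^\star$ is $\Nn(\mu,I_n/(m+n))$. The variables $Y_i=\sqrt n\,\mu_i$ are independent copies of $Y$.

Given the training set, a test pair follows the balanced GMM with mean $\mu$ and covariance $\sigma_n^2I_n$, where $\sigma_n^2=1+1/(m+n)\to1$. Write $\tilde\Er_a$ for errors in this posterior model. For every learner,
\[
\tilde\Er_a(\hat h)=\E\big[\Er_a(\hat h)\,\big|\,\text{training set}\big].
\]
With probability tending to one, the posterior model satisfies Assumption~\ref{ass:1}, and we work on that event. Its direction $u_\tau$ is proportional to $(\ST_\tau(Y_i))_{i\le n}$. By \eqref{eq:linerr} and the law of large numbers,
\begin{equation}\label{eq:lln}
\sup_{\tau\in[0,\eps]}\big|\tilde\Er_a(u_\tau)-e_a(\tau)\big|\to0\quad\text{in probability},\qquad a\in\{0,\eps\}.
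\end{equation}
The convergence is uniform because $\ST_\tau$ is $1$-Lipschitz in $\tau$ and $\E\,\ST_\eps(Y)^2>0$.

\paragraph{Part (a).} The objective is $-\ip{\bar x}{w}+\eps_{\rm tr}\|w\|_1/\sqrt n+r|w|^2$. Its minimizer is $\ST_{\eps_{\rm tr}/\sqrt n}(\bar x)/(2r)$, which is proportional to $u_\tau$. Now use \eqref{eq:lln} and bounded convergence.

\paragraph{Part (b).} Write $\tau=(a+a')/2$ with $a,a'\in\{0,\eps\}$. Suppose that $\limsup\E\,\Er_c(\hat h)\le e_c(\tau)$ for $c\in\{0,\eps\}$. Apply \eqref{eq:excess} in the whitened posterior model, where
\[
\theta_i=\frac{Y_i}{\sigma_n\sqrt n},\qquad v_i=\frac{Y_i-\ST_\tau(Y_i)}{\tau\sigma_n\sqrt n}.
\]
For $\tau=0$, take $v_i=\sign(Y_i)/(\sigma_n\sqrt n)$ instead. The quantities $W_0$, $W_\eps$ and $|r_\tau|$ converge in probability to positive finite constants.

Divide \eqref{eq:excess} by $W_a+W_{a'}$. The left-hand side then lies in $[0,1]$. By \eqref{eq:lln} and the assumption on $\hat h$, its expectation tends to $0$. Thus $\int_{\hat h\ne h_\tau}|\sinh\ip{r_\tau}{x}|\,\phi_n\,dx\to0$ in probability. Since $|r_\tau|$ has a positive limit, the standard Gaussian measure of $\{\hat h\ne h_\tau\}$ tends to $0$ in probability.

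By Cauchy--Schwarz, the same holds under $\Nn(\pm(\theta-cv),I_n)$, because $|\theta-cv|$ is bounded in probability. Then \eqref{eq:shift} gives $\tilde\Er_c(\hat h)\ge\tilde\Er_c(u_\tau)-o_P(1)$. So $\liminf\E\,\Er_c(\hat h)\ge e_c(\tau)$ for both values of $c$, and $e(\tau)$ is Pareto optimal.

\paragraph{Part (c).} Let $S=\{0,\eps/2,\eps,\tau\}$. Let $f=(f_1,\dots,f_N)$, $N\le4$, be an orthonormal basis of the span of $\{\ST_s:s\in S\}$ in $L^2$ of the law of $Y$. Consider the balanced GMM on $\R^N$ with identity covariance and mean $\bar\theta=\E[Yf(Y)]$. Let its attack body $\bar K$ have support function $w\mapsto\E|\ip{w}{f(Y)}|$.

For $V=\ip{w}{f(Y)}$ and $s\in S$,
\[
z_s(w)=\E\big[YV-s|V|\big]\le\E\big[\ST_s(Y)V\big],
\]
with equality when $V=U_s$. So the maximum of $z_s$ on the unit ball is positive and is attained at the coefficient vector of $U_s$. Assumption~\ref{ass:1} therefore holds, and by Lemma~\ref{lem:lin}(ii) this coefficient vector is $u_s$.

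The four functions $U_s$ have different zero sets, so $u_\tau\notin\{u_0,u_{\eps/2},u_\eps\}$. Appendix~\ref{app:adm} gives a continuous $\Phi:\R^N\to\R$ with $\bar\Er_a(\Phi)<e_a(\tau)$ for $a\in\{0,\eps\}$.

Let $A_n$ be the $N\times n$ matrix with columns $f(Y_i)/\sqrt n$, and consider the learner $\hat h(x)=\sign\Phi(A_nx)$. In probability, $A_nA_n^\top\to I_N$ and $A_n\mu\to\bar\theta$. Hence the posterior law of $(A_nx,y)$ converges in total variation to the model above.

The image under $A_n$ of $\{\|\Delta\|_\infty\le1/\sqrt n\}$ has support function $\frac1n\sum_i|\ip{w}{f(Y_i)}|$. This converges in probability to the support function of $\bar K$, uniformly on the unit sphere. For each $\gamma>1$, the image thus lies in $\gamma\bar K$ with probability tending to one. Therefore
\[
\limsup\E\,\Er_a(\hat h)\le\bar\Er_{\gamma a}(\Phi).
\]
As $\gamma\downarrow1$, the right-hand side decreases to $\bar\Er_a(\Phi)<e_a(\tau)$, by continuity of $\Phi$ and compactness of $\bar K$.

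\paragraph{Part (d).} Let $(e_0,e_\eps)$ be the limit. Errors are bounded, so also $\tilde\Er_a(\hat h)\to e_a$ in probability. By Lemma~\ref{lem:lin}(iii), some $u_\tau$ with $\tau\in[0,\eps]$ is no worse than $\hat h$ at both budgets in the posterior model. With \eqref{eq:lln}, this gives
\[
\min_{\tau\in[0,\eps]}\ \max_{a\in\{0,\eps\}}\big(e_a(\tau)-e_a\big)\le0 .
\]
By (a) and Pareto optimality, $(e_0,e_\eps)=e(\tau)$ for a minimizing $\tau$. By (c), $\tau\in\{0,\eps/2,\eps\}$. \qed

\section{The Price of Linearity (Proof of Theorem~\ref{thm:price})}\label{app:price}
\subsection{A Scalar Testing Problem}
For $\lambda<1/2$ and $D>0$, put
\[
\rho=\sqrt{\frac{\lambda}{1-\lambda}}<1,\qquad t_D=\frac{\log(1/\rho)}{D},\qquad D_\lambda=Q^{-1}(\lambda)>0 .
\]

\begin{lemma}\label{lem:B}
Let $\lambda<1/2$ and $D>0$.
\begin{itemize}
\item[(i)] $\Psi_D$ decreases up to $t_D$ and increases afterwards. Also, $B_\lambda$ is decreasing, and
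\[
B_\lambda(D)=\Psi_D(t_D)=\int_\R\min\{(1-\lambda)\phi(x-D),\lambda\phi(x+D)\}\,dx .
\]
\item[(ii)] The ratio $B_\lambda(D)/Q(D)$ is nondecreasing in $D$ and at least $2\lambda$. It tends to $2\sqrt{\lambda(1-\lambda)}$ as $D\to\infty$.
\item[(iii)] For $k\le t_D$ we have $\Psi_D(k)\le e^{2D(t_D-k)}B_\lambda(D)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivative $\Psi_D'(t)$ has the sign of $\lambda e^{2Dt}-(1-\lambda)$. The two functions in the integral cross at $x=-t_D$. Each $\Psi_D(t)$ decreases with $D$.

(ii) Folding the integral at $0$ gives
\[
B_\lambda(D)=\int_0^\infty\phi(x+D)\big[\lambda+\min\{1-\lambda,\lambda e^{2Dx}\}\big]\,dx .
\]
So the ratio equals $\E[\lambda+\min\{1-\lambda,\lambda e^{2S}\}]$, where $S$ has density proportional to $e^{-s-s^2/(2D^2)}$ on $(0,\infty)$. The integrand is nondecreasing and at least $2\lambda$. The law of $S$ increases with $D$ in the likelihood ratio order and tends to the standard exponential law. Under that law the expectation is $\lambda/\rho+(1-\lambda)\rho=2\sqrt{\lambda(1-\lambda)}$.

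(iii) Let $C=e^{2D(t_D-k)}\ge1$ and $H(t)=(1-\lambda)Q(D+t)+C\lambda Q(D-t)$. Then $H$ is minimized at $k$, so $\Psi_D(k)\le H(k)\le H(t_D)\le C\Psi_D(t_D)$.
\end{proof}

By (ii), $\lambda/B_\lambda(D_\lambda)\le1/(2\lambda)$. This is at most $2/\rho$ for $1/14\le\lambda<1/2$, as claimed after Theorem~\ref{thm:price}.

\subsection{The Upper Bound}
Let $M$ be the right-hand side of \eqref{eq:price}. Write $d_0=|\theta|$, $D=d(\eps/2)$ and $d_1=d(\eps)$, so that $D\ge d_1>0$. Theorem~\ref{thm:adm}(a) with $a=a'=\eps$ gives
\begin{equation}\label{eq:low1}
\Ropt\ge\lambda Q(d_1).
\end{equation}
Both errors of $u_\eps$ are at most $Q(d_1)$. Hence $\Rlin\le\Ropt/\lambda$, which settles $\lambda\ge1/2$.

Now let $\lambda<1/2$. Put $u=u_{\eps/2}$ and $k=\eps\kappa(u)/2$. Then $z_0(u)=D+k$ and $z_\eps(u)=D-k$, so $R_\lambda(u)=\Psi_D(k)$.

\paragraph{Case I: $Q(D+k)\le\rho\,Q(d_1)$.} Choose $s\in(0,D+k-d_1]$ with $Q(d_1+s)=\rho Q(d_1)$. Let $\gamma=s/(D+k-d_1)$ and $w=(1-\gamma)u_\eps+\gamma u$. By concavity of $z_a$ and $D\ge d_1$,
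\[
z_0(w)\ge d_1+s,\qquad z_\eps(w)\ge d_1+\gamma(D-k-d_1)\ge d_1-s .
\]
By Lemma~\ref{lem:lin}(iii), some unit vector satisfies the same bounds. Log-concavity of $Q$ gives $Q(d_1-s)\le Q(d_1)/\rho$. Using \eqref{eq:low1},
\[
\Rlin\le\big((1-\lambda)\rho+\lambda/\rho\big)Q(d_1)=\frac{2\lambda}{\rho}Q(d_1)\le\frac2\rho\Ropt\le M\Ropt .
\]

\paragraph{Case II: $Q(D+k)>\rho\,Q(d_1)$.} Since $Q(D+k)\le e^{-Dk}Q(D)\le e^{-Dk}Q(d_1)$, we have $T:=t_D-k>0$. Lemma~\ref{lem:B} then gives
\begin{equation}\label{eq:up2}
\Rlin\le\Psi_D(k)\le\min\big\{Q(D),\ e^{2DT}B_\lambda(D)\big\}.
\end{equation}

\emph{Step 1: a lower bound on $\Ropt$.} Write $\theta-\frac\eps2v=Du$ with $v\in F(u)$, and define
\[
\alpha_\pm(x)=(1-\lambda)\phi_n(x\mp\theta),\qquad\beta_\pm(x)=\lambda\phi_n\big(x\mp(\theta-\eps v)\big).
\]
The attack $-y\eps v$ shows that $2\Ropt\ge\int\min\{\alpha_++\beta_+,\alpha_-+\beta_-\}$. The integrand is at least
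\[
\min\{\alpha_+,\beta_-\}+\min\{\alpha_-,\beta_+\}+\min\big\{(\alpha_+-\beta_-)_+,(\alpha_--\beta_+)_+\big\}.
\]
Each of the first two terms compares Gaussians whose means are $2D$ apart, and integrates to $B_\lambda(D)$.

With $\xi=\ip ux$, direct computation gives $\beta_\mp/\alpha_\pm=e^{-2D(T\pm\xi)}$. So the third term is at least
\[
\omega(\xi)\min\{\alpha_+,\alpha_-\},\qquad\omega(\xi)=\big(1-e^{-2D(T-|\xi|)}\big)_+ .
\]
The function $\min\{\alpha_+,\alpha_-\}$ is a constant multiple of $e^{-|\ip\theta x|}\phi_n(x)$. Its integral is $2(1-\lambda)Q(d_0)$.

\v{S}id\'ak's inequality \cite{Sid67} states that centered jointly Gaussian variables $Z_1,Z_2$ satisfy
\[
\Pro(|Z_1|\le s_1,\ |Z_2|\le s_2)\ge\Pro(|Z_1|\le s_1)\,\Pro(|Z_2|\le s_2).
\]
Integrating over level sets, nonnegative nonincreasing functions of $|Z_1|$ and $|Z_2|$ are nonnegatively correlated. Apply this to $\omega(\ip ux)$ and $e^{-|\ip\theta x|}$ under $\phi_n$. We obtain
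\begin{equation}\label{eq:low2}
\Ropt\ge B_\lambda(D)+c\,(1-\lambda)Q(d_0),\qquad c=\int_\R\omega(\xi)\phi(\xi)\,d\xi .
\end{equation}

\emph{Step 2: consequences of a larger ratio.} Suppose, for a contradiction, that $\Rlin>M\Ropt$. By \eqref{eq:up2} and \eqref{eq:low2},
\begin{equation}\label{eq:contra}
Q(D)>M B_\lambda(D)\qquad\text{and}\qquad e^{2DT}>M .
\end{equation}
We have $M\ge Q(D_\lambda)/B_\lambda(D_\lambda)$, so Lemma~\ref{lem:B}(ii) forces $D<D_\lambda$. Consequently
\begin{equation}\label{eq:lam}
\lambda\le MB_\lambda(D_\lambda)\le MB_\lambda(D).
\end{equation}

Lemma~\ref{lem:B}(ii) and \eqref{eq:contra} also give $2M<1/\lambda$. On the other hand, $M\ge2/\rho>2$ gives $1/\lambda\le1+M^2/4$. Together these imply $M>4+\sqrt{12}>7$, and then $1/(2\lambda)\le M^2/7$. Since $\lambda=Q(D_\lambda)\le\frac12e^{-D_\lambda^2/2}$,
\[
D^2<2\log\frac1{2\lambda}\le2(2\log M-\log7)\le\frac{2\log^2M}{\log7}.
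\]
By \eqref{eq:contra}, $T>\log M/(2D)>\sqrt{(\log7)/8}>0.49$. Concavity of $s\mapsto1-e^{-s}$ now gives
\[
\omega(\xi)\ge(1-e^{-2DT})\Big(1-\frac{|\xi|}{T}\Big)_+\ge\frac67\Big(1-\frac{|\xi|}{0.49}\Big)_+ .
\]
As $\phi(0.49)>0.35$, we get $c>\frac67\cdot0.49\cdot0.35=0.147>1/7>1/M$.

\emph{Step 3: comparison with $u_0$.} By \eqref{eq:lam}, the bound $Mc>1$, and \eqref{eq:low2},
\[
\Rlin\le R_\lambda(u_0)\le\lambda+(1-\lambda)Q(d_0)\le M\big[B_\lambda(D)+c(1-\lambda)Q(d_0)\big]\le M\Ropt .
\]
This contradiction proves $\mathcal P(\lambda)\le M$.

\subsection{Matching Examples}
Fix $D>0$, and let $N\to\infty$ through the integers. In the plane, take $\eps=1$ and
\[
\theta=\Big(D+\frac1N,\ \theta_2\Big),\qquad K=\Big[-\frac1N,\frac1N\Big]\times[-2N^2,2N^2],\qquad\theta_2\in\{N^2+N,\ N\}.
\]
Then $d(1)=D$, so Assumption~\ref{ass:1} holds. Every unit vector $w$ satisfies
\[
z_1(w)\le D-(N^2-N)|w_2| .
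\]
Hence $R_\lambda(w)\ge\lambda-o(1)$, uniformly over $|w_2|>N^{-3/2}$.

\paragraph{First Example: $\theta_2=N^2+N$.} If $|w_2|\le N^{-3/2}$, then
\[
z_0(w)+z_1(w)\le2D+1/N+2N|w_2|=2D+o(1).
\]
With $s=D-z_1(w)\ge0$, this gives $R_\lambda(w)\ge\Psi_D(s)-o(1)$. Since $\Psi_D(s)\to\lambda$ as $s\to\infty$, the two ranges of $w_2$ together give $\Rlin\ge\inf_{s\ge0}\Psi_D(s)-o(1)$.

Let $h(x)=\sign(x_2)$ if $|x_2|>N^2$, and $h(x)=\sign(x_1)$ otherwise. With probability $1-Q(N)$ we have $yx_2>N^2$. On this event the clean point is classified correctly, and no attack can push $yx_2$ below $-N^2$. Hence $\Er_0(h)\le Q(N)$ and $\Er_1(h)\le Q(N)+Q(D)$. It follows that
\[
\mathcal P(\lambda)\ge\frac{\inf_{s\ge0}\Psi_D(s)}{\lambda Q(D)} .
\]
For $\lambda\ge1/2$, the function $\Psi_D$ increases on $[0,\infty)$, so the bound is $1/\lambda$. For $\lambda<1/2$, the bound is $B_\lambda(D)/(\lambda Q(D))$. By Lemma~\ref{lem:B}(ii), this tends to $2/\rho$ as $D\to\infty$.

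\paragraph{Second Example: $\theta_2=N$.} Let $\lambda<1/2$ and $D=D_\lambda$. If $|w_2|\le N^{-3/2}$, then $z_1(w)\le z_0(w)\le D+o(1)$. Since $Q(D)=\lambda$, we get $\Rlin\ge\lambda-o(1)$.

Let $h(x)=\sign(x_1)$ if $|x_1|>t_D$, and $h(x)=\sign(x_2)$ otherwise. Then $\Er_0(h)\le Q(D+t_D)+Q(N)$ and $\Er_1(h)\le Q(D-t_D)$. So $\Ropt\le B_\lambda(D_\lambda)+o(1)$, and $\mathcal P(\lambda)\ge\lambda/B_\lambda(D_\lambda)$.

\paragraph{Isotropic Features and $\ell_\infty$ Attacks.} For any integer $j\ge1$, split the coordinates into two blocks of sizes $n_1=j$ and $n_2=4N^6j$. Take identity covariance, attack radius $1/(N\sqrt j)$, and mean $\theta_l/\sqrt{n_l}$ on each coordinate of block $l$. The block sums, divided by $\sqrt{n_l}$, follow the planar model with attack body $K$. So $\Ropt$ is at most its planar value.

Each $u_\tau$ is a soft thresholding of the mean and is therefore constant on blocks. By Lemma~\ref{lem:lin}(iii), $\Rlin$ equals its planar value. After rescaling so that $|\theta^\star|=1$, letting $j\to\infty$ with $N$ fixed gives a sequence that satisfies Assumptions 1--3 of \cite{TPT20}.

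\subsection{The Limit $\lambda\to0$}
Let $D=D_\lambda\to\infty$ and $L=\log(1/\lambda)$. From $Q(D)\sim\phi(D)/D$ we get
\[
L=\frac{D^2}{2}+\log D+O(1),\qquad t_D=\frac D4+\frac{\log D+O(1)}{2D}.
\]
Using $(1-\lambda)\phi(D+t_D)=\lambda\phi(D-t_D)$,
\[
\frac{B_\lambda(D)}{\lambda}\asymp\frac{\phi(D-t_D)}{D}\asymp\exp\Big(-\frac{9D^2}{32}-\frac58\log D\Big)\asymp\lambda^{9/16}D^{-1/16}.
\]
Since $D\asymp\sqrt L$, the second term of \eqref{eq:price} has order $\lambda^{-9/16}L^{1/32}$. It dominates the first term, which has order $\lambda^{-1/2}$. \qed

\section{Generalized Linear Models (Proof of Theorem~\ref{thm:glm})}\label{app:glm}
\paragraph{Part (a).} Write $\theta=\ip\theta u\,u+p$, where $p\in u^\perp$ is nonzero. The densities $f_\pm$ are bounded by $\phi_n$ and are continuous off the hyperplane $\ip\theta u\xi+\ip pX=0$. For each $\xi$ this excludes a null set of $X$, so the hypotheses of Lemma~\ref{lem:bend} on $f_\pm$ hold. A Gaussian change of measure gives
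\[
M_\pm(a,t)=\phi(\xi_\pm(a))\,e^{|t|^2/2}\,Q\Big(\mp\frac{\ip\theta u\,\xi_\pm(a)+\ip pt}{\sqrt{|p|^2+\sigma^2}}\Big).
\]
Take $t=sp$ with $s\to\infty$. Uniformly in $a\in\Ac$, the $Q$-factor in $M_+$ tends to $1$, while the $Q$-factor in $M_-$ is eventually at most $e^{-c's^2}$ for some $c'>0$. Apart from the common factor $e^{|t|^2/2}$, all other factors in $\Gamma_a(sp)$ lie between $e^{-C's}$ and $e^{C's}$ for some $C'$. So for large $s$ we have $\Gamma_a(sp)>0$ on all of $\Ac$, and Lemma~\ref{lem:bend} applies with $J=1$.

\paragraph{Part (b).} Take $\Ac=\{a\}$ with $a>0$. By (a), only the linear classifiers $\pm u$ remain. The classifier $-u$ has standard error above $1/2$, so a constant classifier beats it.

For $u$, the densities are continuous at $\xi_\pm=\pm a\kappa(u)\ne0$. By symmetry, $M_+(a,t)=M_-(a,t)>0$. Since $\kappa(u)u\notin K$, the projection of $F(u)$ onto $u^\perp$ is a compact convex set that misses $0$. Hence some $t\in u^\perp$ has $\kappa_F(t)<0$. Then $\Gamma_a(t)>0$, and Lemma~\ref{lem:bend} applies again. \qed

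\end{document}
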